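\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Rg}{\mathcal{R}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Fol}{Fol}

\begin{document}

\title{A Necessary and Sufficient Condition on the Lifting Group for Linear Minimum Distance of LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear codes over a fixed finite field that have constant rate, are defined by any number of checks of bounded weight, and are invariant under a finite group $G$ with $n$ orbits on the coordinates. Their minimum distance is bounded from above in terms of an isoperimetric function of $G$. Suitable regular \mbox{type-$1$} lifts of column weight at least four attain the bound, up to constant factors in $n$ and in the distance. It follows that asymptotically good LDPC codes with a free action of $G$ and $O(n)$ orbits exist if and only if $G$ has an expander Cayley graph of degree $O(n)$. For quasi-cyclic codes of constant rate we also let the check weight $w$ grow. The distance is then at most $\exp(O(nw^2\log w))$, and for cyclic codes its largest value is $\exp(w^{1+o(1)})$.
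\end{abstract}

\section{Introduction}
In this paper we ask how much symmetry an LDPC code \cite{G} can have if its minimum distance is to grow linearly with its length. Practical LDPC codes are obtained by lifting a weight (base) matrix of size $m\times n$ with a finite group $G$. The result has length $N=n|G|$, and at a given length a larger group means a shorter description of the code. Cyclic groups give quasi-cyclic (QC) codes.

MacKay and Davey \cite{MD} and Smarandache and Vontobel \cite{SV} used determinants to find light codewords in QC codes with $m<n$. Frolov and Rybin \cite{FR} derived from these a bound that depends only on the degree distribution, and with it a necessary condition for linear distance. For bounded degrees their condition forces the weight matrix to have size $\Omega(\log N)$. Panteleev and Kalachev \cite{PK} showed that this order is attained, and their codes were made explicit in \cite{JMOPT}.

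The determinant method needs a commutative group. It also needs $m<n$, although a code of high rate may be defined by a very redundant set of checks. Without these assumptions, negative results are known for special groups that act transitively. Babai, Shpilka and \v{S}tefankovi\v{c} \cite{BSS} proved that there are no good cyclic LDPC codes. Kaufman and Wigderson \cite{KW} obtained results of this kind for abelian groups and for solvable groups of bounded derived length, which are also known not to give expanders of bounded degree \cite{LW}. In the other direction, expander Cayley graphs give good codes \cite{SS,KW,KL}. For infinite groups, a related property of matrices over the group ring characterizes amenability \cite{Ba}. We are not aware of an earlier characterization for finite groups.

Our results concern codes over a fixed finite field whose rate is bounded away from zero.
\begin{itemize}
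\item To every finite group we attach an isoperimetric function $\Phi_G$. A $G$-invariant code with $n$ coordinate orbits and checks of bounded weight has distance at most $Cn\,\Phi_G(Cn)$, however many checks it has (Theorem~\ref{th:upper}). Some regular type-$1$ lifts of any column weight $\ell\ge4$ have distance at least $cn\,\Phi_G(cn)$ (Theorem~\ref{th:lower}). The constants do not depend on $G$.
\item Good LDPC codes with a free action of $G$ and $O(n)$ orbits exist if and only if $G$ has an expander Cayley graph of degree $O(n)$ (Theorem~\ref{th:iff}). This is our main result, and its main new part is the necessity of expansion.
\item A QC code with $n$ block columns and any number of checks of weight at most $w$ has distance at most $\exp(O(nw^2\log w))$ (Theorem~\ref{th:qc}). For cyclic codes the exponent improves to $O(w\log^2w)$, which is tight up to logarithmic factors (Theorem~\ref{th:cyc}).
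\end{itemize}

Section~\ref{sect2} contains the definitions. Section~\ref{sect3} contains the bounds and the condition for linear growth.

\section{Preliminaries}\label{sect2}
Fix a finite field $\F_q$ of characteristic $p$. A code is a subspace $\C\subseteq\F_q^\Omega$. Its length is $N=|\Omega|$ and its minimum distance is $D(\C)$. We write $\wt$ for the Hamming weight, $[n]=\{1,\dots,n\}$ and $a^+=\max(a,0)$. A sequence of codes is \emph{good} if their rates and relative distances are bounded away from zero.

We say that $\C$ has \emph{row weight} $w$ if $\C^\perp$ is spanned by words of weight at most $w$. Nothing is assumed about the number of these words or about column weights.

Let a finite group $G$ permute $\Omega$ with $n$ orbits and preserve $\C$. We then call $\C$ a \emph{$G$-code of index $n$}. It is \emph{free} if no element other than the identity fixes a coordinate, and in this case $N=n|G|$. A QC code with circulant size $s$ is a free $\Z_s$-code. A cyclic code is a QC code of index $1$.

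Consider a weight matrix $\mathbf H^{(W)}=[h_{i,j}]\in\{0,1\}^{m\times n}$ with labels $a_{i,j}\in G$. Its \emph{type-$1$ $G$-lift} consists of all $\mathbf c:G\times[n]\to\F_q$ such that
\[
\sum_{j=1}^n h_{i,j}\,\mathbf c(xa_{i,j},j)=0\qquad\text{for all }x\in G,\ i\in[m].
\]
Under left multiplication this is a free $G$-code of index $n$ and rate at least $1-m/n$. It is \emph{$(\ell,r)$-regular} if all columns of $\mathbf H^{(W)}$ have weight $\ell$ and all rows have weight $r$.

\begin{example}\label{ex:prod}
Let $p_1,\dots,p_t$ be the primes in $(w/2,w]$. By the Chinese remainder theorem, the product of the single parity-check codes of lengths $p_1,\dots,p_t$ is cyclic. It has row weight $w$, rate $\prod_i(1-1/p_i)=1-O(1/\log w)$ and distance $2^t=2^{\Omega(w/\log w)}$. For $m<n$ the determinant method gives $D\le nw^{n-1}$ \textup(see Lemma~\ref{l:det}\textup), so no bound of that form survives when redundant checks are allowed.
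\end{example}

Let $S=(g_1,\dots,g_k)$ be a list of elements of $G$, with repetitions allowed. For a nonempty set $F\subseteq G$ put
\[
\phi_S(F)=\frac1{k|F|}\sum_{i=1}^k|Fg_i\setminus F| .
\]
This is the fraction of edges that leave $F$ in the Cayley graph of $S$. A sequence of Cayley graphs is a family of \emph{expanders} if $\phi_S(F)$ is bounded away from zero, uniformly over all its graphs and all $F$ with $|F|\le|G|/2$. For $\varepsilon>0$ and real $k\ge1$ define
\[
\Fol(S,\varepsilon)=\min\{|F|:\phi_S(F)\le\varepsilon\},\qquad
\Phi_G(k)=\max_{1\le|S|\le k}\Fol(S,1/2).
\]
Thus $\Phi_G(k)\le|G|$ is the size up to which $k$ well-chosen elements can make all sets expand. It is a finite analogue of the F{\o}lner function.

Means, inner products and norms of real functions are taken with respect to the uniform probability measure. For $h:G\to\mathbb R$ let $\En_S(h)=\E_{x,i}\,(h(x)-h(xg_i))^2$. We need Cheeger's inequality in the following form.

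\begin{lemma}\label{l:cheeger}
If $h\ge0$ and $0<|\supp h|<\Fol(S,\varepsilon)$, then
\[
\E_{x,i}\,(h(x)-h(xg_i))^+>\varepsilon\,\E h\qquad\text{and}\qquad \En_S(h)\ge\varepsilon^2\|h\|^2 .
\]
\end{lemma}
\begin{proof}
Every nonempty level set $\{h>\tau\}$ with $\tau\ge0$ has $\phi_S>\varepsilon$. Integration over $\tau$ gives the first inequality. Apply it to $h^2$. The differences have mean zero, so the Cauchy--Schwarz inequality gives
$\varepsilon\|h\|^2\le\frac12\E_{x,i}|h(x)^2-h(xg_i)^2|\le\En_S(h)^{1/2}\|h\|$.
\end{proof}

\section{Minimum code distance}\label{sect3}

\subsection{The upper bound}
We begin by showing that weak expansion of small sets can be made almost perfect, at the cost of a constant factor in the length of the list. The proof uses a walk on a replacement product \cite{RVW} and the truncation argument of \cite{GMT}.

\begin{lemma}\label{l:amp}
For all $\varepsilon,\eta\in(0,1)$ and $r\ge2$ there is $L\ge1$ with the following property. For every finite group $G$ and every list $S$ of length $k$ there are $k'\le Lk$ and elements $a_{i,u}\in G$, $i\in[k']$, $u\in[r]$, such that
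\begin{equation}\label{eq:amp}
\frac1{k'}\sum_{i=1}^{k'}\bigl|Fa_{i,u}^{-1}\cap Fa_{i,v}^{-1}\bigr|\le\eta|F|
\end{equation}
whenever $u\ne v$ and $|F|<\Fol(S,\varepsilon)/L$. In particular, for some $L=L(\varepsilon)$,
\begin{equation}\label{eq:eps}
\Fol(S,\varepsilon)\le L\,\Phi_G(Lk).
\end{equation}
\end{lemma}
\begin{proof}
Expanders of bounded degree exist on any number of vertices \cite{HLW}. That is, for absolute constants $d_0$ and $\gamma_0>0$ there are permutations $\xi_1,\dots,\xi_{d_0}$ of $[k]$ with $\sum_j\|\varphi-\varphi\circ\xi_j\|^2\ge\gamma_0\|\varphi-\E\varphi\|^2$ for all $\varphi:[k]\to\mathbb R$. Define permutations of $G\times[k]$ by
\[
M_0(x,i)=(xg_i,i),\qquad M_j(x,i)=(x,\xi_j(i))\quad(j\in[d_0]).
\]
Consider the random walk with $4d_0+4$ equally likely moves. Half of them are the identity and the others are the $M_j^{\pm1}$. Its operator $W$ is symmetric, satisfies $0\preceq W\preceq I$, and
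\[
\langle f,(I-W)f\rangle=\frac1{4d_0+4}\sum_{j=0}^{d_0}\|f-f\circ M_j\|^2 .
\]

Put $\lambda=\eta^2/4$. Let $|F|<\lambda\Fol(S,\varepsilon)$ and $\mu=|F|/|G|$. Take any $f\ge0$ on $G\times[k]$ with mean $\mu$, and put $\bar f(x)=\E_if(x,i)$ and $h=(\bar f-\lambda)^+$. The support of $h$ in $G$ has at most $|F|/\lambda$ elements. By Lemma~\ref{l:cheeger},
\[
\varepsilon\|h\|\le\|h-h\circ M_0\|\le\|\bar f-\bar f\circ M_0\|\le\|f-f\circ M_0\|+2\|f-\bar f\| .
\]
We also have $\bar f^2\le h^2+2\lambda\bar f$ and $\gamma_0\|f-\bar f\|^2\le\sum_{j\ge1}\|f-f\circ M_j\|^2$. So for some $C_0=C_0(\varepsilon)>1$,
\[
\|f\|^2=\|\bar f\|^2+\|f-\bar f\|^2\le2\lambda\mu+C_0\langle f,(I-W)f\rangle .
\]
Since $\|Wf\|^2\le\langle f,Wf\rangle$, we obtain $\|Wf\|^2-2\lambda\mu\le(1-1/C_0)(\|f\|^2-2\lambda\mu)$. The operator $W$ preserves means and nonnegativity, so we may iterate, starting from the indicator $f$ of $F\times[k]$. For all $t\ge t_0(\varepsilon,\eta)$ this gives $\|W^tf\|^2\le\eta^2\mu$, and hence $\langle f,W^tf\rangle\le\eta\mu$.

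Index the rows of the array by the pairs formed of a point $i_0\in[k]$ and a sequence of $rt_0$ moves. After the first $ut_0$ of these moves, the walk from $(x,i_0)$ has first component $xa$, where $a$ does not depend on $x$. Let $a$ be the $u$-th entry of the row. The uniform distribution is stationary, so the left side of (\ref{eq:amp}) equals $|G|\langle f,W^{|u-v|t_0}f\rangle\le\eta|F|$. Thus $L=\max\{(4d_0+4)^{rt_0},1/\lambda\}$ suffices.

For (\ref{eq:eps}) take $r=2$ and $\eta=1/4$. The list $(a_{i,1}^{-1}a_{i,2})_i$ then has $\phi(F)\ge3/4$ for all $F$ with $|F|<\Fol(S,\varepsilon)/L$.
\end{proof}

The next lemma removes the redundancy without losing any symmetry. Many light checks through each coordinate are known to force a low rate \cite{BV}. We turn this into a structural statement by replacing sunflowers of checks with their kernels, as in Razborov's approximation method \cite{Ra}.

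\begin{lemma}\label{l:deg}
For all $w$ and $R>0$ there is $\Delta=\Delta(q,w,R)$ with the following property. If $\C$ has row weight $w$ and rate at least $R$, then there is a set $\mathcal H$ of words of weight at most $w$ such that
\begin{enumerate}
\item every permutation of $\Omega$ that preserves $\C$ preserves $\mathcal H$;
\item $\mathcal H^\perp$ is a subcode of $\C$ of rate at least $R/2$;
\item each coordinate lies in the supports of at most $\Delta$ words of $\mathcal H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y\subseteq\Omega$ contain each coordinate independently with probability $\theta=R/3$. Let $V_Y$ be the span of $\C^\perp$ and of all words supported on $Y$. Put $\psi(u)=\Pr[u\notin V_Y]$, and note that $\psi(u-v)\le\psi(u)+\psi(v)$. Call a word $u$ \emph{admissible} if
\[
1\le\wt(u)\le w\qquad\text{and}\qquad\psi(u)\le3^{-\wt(u)} .
\]
Let $\mathcal H$ consist of the admissible words that are not a sum of two admissible words with disjoint supports. Property 1 is clear.

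Every admissible word is a sum of words of $\mathcal H$, and the nonzero words of $\C^\perp$ of weight at most $w$ are admissible. Hence $\mathcal H^\perp\subseteq\C$. Suppose that $M$ words of $\mathcal H$ are linearly independent modulo $\C^\perp$. At most $|Y|$ of them lie in $V_Y$, and each does so with probability at least $2/3$. So $M\le\frac32\theta N=RN/2$, which proves property 2.

Put $t=\lceil(9/\theta)^w\rceil$. The sunflower lemma \cite{ER} states that among more than $j!\,(t'-1)^j$ sets of size $j$ there are $t'$ whose pairwise intersections all coincide. Suppose that some coordinate lies in more than $\Delta=wq^w\,w!\,(tq^w)^w$ words of $\mathcal H$. Choose the most frequent weight $j$ among them, apply the sunflower lemma to their supports with $t'=tq^w$, and keep $t$ words that agree on the common intersection. We obtain words
\[
u_i=v+v_i\in\mathcal H\qquad(i\in[t])
\]
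of weight $j$, where $v,v_1,\dots,v_t$ are nonzero and have pairwise disjoint supports.

Let $X$ be the number of $i$ with $\supp v_i\subseteq Y$. It is binomial with parameters $t$ and $\rho=\theta^{j-\wt(v)}\ge\theta^w$, so $\E|X-t\rho|\le\sqrt{t\rho}$. If $v\notin V_Y$ and $\supp v_i\subseteq Y$, then $u_i\notin V_Y$. Conditioning on $\supp v_i\subseteq Y$ amounts to enlarging $Y$, so it cannot increase the probability that $u_i\notin V_Y$. Therefore
\[
t\rho\,\psi(v)-\sqrt{t\rho}\le\E\bigl[X\cdot1_{v\notin V_Y}\bigr]\le\sum_{i=1}^t\rho\,\psi(u_i)\le t\rho\,3^{-j}.
\]
As $t\rho\ge9^w$, we get $\psi(v)\le2\cdot3^{-j}$, and then $\psi(v_1)\le\psi(u_1)+\psi(v)\le3^{1-j}$. Both $v$ and $v_1$ have weight at most $j-1$, so both are admissible. This contradicts $u_1\in\mathcal H$.
\end{proof}

We now find a codeword inside an almost invariant set. For free actions with $m<n$ this can be done by counting equations, as in Tamari's argument for amenable groups (see the appendix of \cite{Ba}). In general we use information sets.

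\begin{theorem}\label{th:upper}
For all $w$ and $R>0$ there is $C=C(q,w,R)$ such that, for every finite group $G$, every $G$-code $\C$ of index $n$, row weight $w$ and rate at least $R$ satisfies
\[
D(\C)\le Cn\,\Phi_G(Cn).
\]
The action need not be free.
\end{theorem}
\begin{proof}
Take $\mathcal H$ from Lemma~\ref{l:deg} and put $\C'=\mathcal H^\perp$. Join two coordinates if they lie in the support of one word of $\mathcal H$. This graph is $G$-invariant and its degrees are at most $b=w\Delta$. For $U\subseteq\Omega$, let $\partial U$ be the set of points of $U$ with a neighbour outside $U$, and let $\rho(U)$ be the dimension of the projection of $\C'$ onto $U$. We claim that
\begin{equation}\label{eq:cut}
\rho(U)>|\partial U|\quad\Longrightarrow\quad D(\C)\le|U| .
\end{equation}
Indeed, some word of $\C'$ is then nonzero on $U$ and zero on $\partial U$. Set it to zero outside $U$. Any check of $\mathcal H$ that meets the remaining support lies inside $U$, so the new word is still in $\C'$.

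Let $O_1,\dots,O_n$ be the orbits and fix $\omega_j\in O_j$. For $\omega\in O_j$ put $T_\omega=\{g\in G:g\omega_j=\omega\}$, so that $T_{x\omega}=xT_\omega$. Let $F\subseteq G$ be a nonempty set, to be chosen later, and put
\[
\mu=\frac{|F|}{|G|},\qquad f(\omega)=\frac{|F\cap T_\omega|}{|T_\omega|},\qquad U_\tau=\{\omega:f(\omega)>\tau\}\quad(0<\tau<1).
\]
Then $|U_\tau|\le n|F|$, and $\E_xf(x\omega)=\mu$ for every $\omega$. If $I$ is an information set of $\C'$, then so is every $xI$, and $\rho(U)\ge|U\cap xI|$. Averaging over $x$ gives
\begin{equation}\label{eq:rank}
\int_0^1\rho(U_\tau)\,d\tau\ge|I|\mu\ge RN\mu/2 .
\end{equation}

Next we estimate the boundaries. Let $\omega'$ be a neighbour of $\omega_j$, and let $\Gamma$ be the subgroup that fixes both points. It has index at most $b$ in the stabilizer of either point. So $T_{\omega_j}$ is a union of at most $b$ cosets $\Gamma a$, and $T_{\omega'}$ is a union of at most $b$ cosets $\Gamma a'$. Averaging over $g\in\Gamma$ and over the coset representatives, we have
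\[
f(x\omega_j)-f(x\omega')=\E_{g,a,a'}\bigl[1_F(xga)-1_F(xga')\bigr].
\]
By convexity,
\[
\E_x\bigl(f(x\omega_j)-f(x\omega')\bigr)^+\le\frac1{|G|}\sum_{a,a'}|Fa^{-1}a'\setminus F| .
\]
Let $S_j$ list the elements $a^{-1}a'$ for all neighbours $\omega'$ of $\omega_j$, padded with the identity to length $b^3$. Let $S$ consist of $\lceil n|O_j|/N\rceil$ copies of $S_j$ for each $j$. This list does not depend on $F$, and its length is at most $2b^3n$. Summing over ordered pairs of neighbours, we obtain
\[
\int_0^1|\partial U_\tau|\,d\tau\le\sum_{\omega\sim\omega'}(f(\omega)-f(\omega'))^+\le\sum_{j=1}^n\frac{|O_j|}{|G|}\sum_{g\in S_j}|Fg\setminus F|\le2b^3N\mu\,\phi_S(F).
\]

Put $\varepsilon=R/(8b^3)$ and let $F$ be a smallest set with $\phi_S(F)\le\varepsilon$. The last integral is then at most $RN\mu/4$. By (\ref{eq:rank}), some $\tau$ has $\rho(U_\tau)>|\partial U_\tau|$. Now (\ref{eq:cut}) and (\ref{eq:eps}) give
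$D(\C)\le n\Fol(S,\varepsilon)\le Ln\,\Phi_G(2Lb^3n)$.
\end{proof}

\subsection{The lower bound}
The construction follows the idea of expander codes \cite{SS}. Here the component code is itself an LDPC code of length $n$.

\begin{theorem}\label{th:lower}
Let $4\le\ell<r$. There are $c>0$ and $n_0$ such that, for every $n\ge n_0$ divisible by $r$, some $(\ell,r)$-regular weight matrix with $n$ columns has the following property. For every finite group $G$ it has a type-$1$ $G$-lift $\C$ with
\[
D(\C)\ge cn\,\Phi_G(cn).
\]
\end{theorem}
\begin{proof}
We use the standard expansion property of random regular graphs of left degree at least three \cite[Ch.~8]{RU}. For some $\delta>0$ and all large $n$ divisible by $r$, it provides an $(\ell-1,r)$-regular $0/1$ matrix $\mathbf B$ with $n$ columns in which any $j$ columns, $1\le j\le\delta n$, meet more than $(\ell-1)j/2$ rows. Some row then meets these columns exactly once. So the code of $\mathbf B$ has distance greater than $\delta n$ over any field.

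Index the columns by pairs $(i,u)\in[n/r]\times[r]$. Append $n/r$ rows to $\mathbf B$, where the $i$-th new row has ones in the columns $(i,1),\dots,(i,r)$. This is our weight matrix.

Let $L$ be given by Lemma~\ref{l:amp} for $\varepsilon=1/2$, $\eta=\delta/(4r)$ and $r$. Put $c=\eta/(rL)$ and assume $cn\ge1$. Choose a list $S$ that attains $\Phi_G(cn)$. The lemma gives an array with $k'\le\eta n/r$ rows. Label the entries of $\mathbf B$ with the identity. Label the new rows with as many full copies of the array as fit, and label the fewer than $k'$ remaining rows arbitrarily. Write $a_{i,u}$ for the label of the $i$-th new row in column $(i,u)$.

Let $\mathbf c$ be a nonzero codeword and put $F=\{x:\mathbf c(x,\cdot)\ne0\}$. Each $\mathbf c(x,\cdot)$ belongs to the code of $\mathbf B$, so $\wt(\mathbf c)\ge\delta n|F|$. Each nonzero symbol shares its new check with another nonzero symbol. If $|F|<\Phi_G(cn)/L$, then (\ref{eq:amp}) gives
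\[
\wt(\mathbf c)\le\sum_{u\ne v}\sum_{i=1}^{n/r}\bigl|Fa_{i,u}^{-1}\cap Fa_{i,v}^{-1}\bigr|\le r^2\Bigl(\frac{\eta n}r+k'\Bigr)|F|\le\frac{\delta n|F|}2,
\]
a contradiction. Hence $\wt(\mathbf c)\ge\delta n\,\Phi_G(cn)/L\ge cn\,\Phi_G(cn)$.
\end{proof}

Taking $(\ell,r)=(4,w)$ and rounding $n$ down to a multiple of $w$, we can combine the two theorems.

\begin{corollary}
Fix $w\ge5$ and $0<R\le1-4/w$. Let $D^*(G,n)$ be the largest minimum distance of a $G$-code of index at most $n$, row weight $w$ and rate at least $R$. There are positive constants $c,C,n_0$ such that, for all finite groups $G$ and all $n\ge n_0$,
\[
cn\,\Phi_G(cn)\le D^*(G,n)\le Cn\,\Phi_G(Cn).
\]
\end{corollary}

\subsection{The condition for linear growth}
By Theorem~\ref{th:upper}, linear distance makes all sets of small density expand. A few more generators take care of the other sets. The first step of the proof below is a crude form of the higher-order Cheeger inequality \cite{LOT}.

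\begin{lemma}\label{l:complete}
Let $S$ have length $k$, let $\Fol(S,1/2)\ge\delta|G|$ with $\delta>0$, and put $j=\lceil17/\delta\rceil$. Then some list $S'$ of length $8jk$ has $\phi_{S'}(F)\ge5^{-j}/512$ for all $F$ with $|F|\le|G|/2$.
\end{lemma}
\begin{proof}
Put $\lambda=5^{-j}/4$. We first show that the quadratic form $\En_S$ has fewer than $j$ eigenvalues below $\lambda$. Suppose not, and combine $j$ orthonormal eigenfunctions with such eigenvalues into a map $\Psi:G\to\mathbb R^j$. For a unit vector $e\in\mathbb R^j$ put
\[
h_e=\bigl(|e\cdot\Psi|-\sqrt j/4\bigr)^+ .
\]
By Chebyshev's inequality the support of $h_e$ has density at most $16/j<\delta$. So Lemma~\ref{l:cheeger} gives $\|h_e\|^2\le4\En_S(h_e)\le4\En_S(e\cdot\Psi)<5^{-j}$. Let $e$ run over a $\frac12$-net of the unit sphere with at most $5^j$ points. Then $\|\max_eh_e\|<1$. On the other hand, the Euclidean length $|\Psi|$ satisfies $|\Psi|/2\le\max_eh_e+\sqrt j/4$ and $\E|\Psi|^2=j$. Thus $\|\max_eh_e\|\ge\sqrt j/4>1$, a contradiction.

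Let $V$ be the span of the eigenfunctions of mean zero with eigenvalue below $\lambda$. Let $S_1$ be a list of $4j$ independent uniform elements of $G$, and put $(Af)(x)=\E_{g\in S_1}f(xg)$. For $f$ of mean zero, the expected value of $\|Af\|^2$ is $\|f\|^2/(4j)$. Summing over an orthonormal basis of $V$, we find a choice of $S_1$ with $\|Av\|\le\|v\|/2$ for all $v\in V$.

Let $f$ have mean zero and norm one, and write $f=v+v'$ with $v\in V$ and $v'\perp V$. If $\|v'\|\ge1/4$, then $\En_S(f)\ge\lambda/16$. Otherwise $\|Af\|\le3/4$, and $\En_{S_1}(f)\ge\|f-Af\|^2\ge1/16$. Let $S'$ consist of $4j$ copies of $S$ and $k$ copies of $S_1$. In both cases $\En_{S'}(f)\ge\lambda/32$. For a set $F$ of density $\mu\le1/2$, the function $1_F-\mu$ now gives $2\mu\,\phi_{S'}(F)\ge\mu(1-\mu)\lambda/32$.
\end{proof}

\begin{theorem}\label{th:iff}
Let $G_1,G_2,\dots$ be finite groups and let $n_1,n_2,\dots$ be positive integers. The following statements are equivalent.
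\begin{enumerate}
\item There is a good sequence of free $G_i$-codes over $\F_q$ of index $O(n_i)$ and bounded row weight.
\item There are lists of $O(n_i)$ elements of $G_i$ whose Cayley graphs form a family of expanders.
\item For all fixed $4\le\ell<r$ there is a good sequence of $(\ell,r)$-regular type-$1$ $G_i$-lifts over $\F_q$ of index $O(n_i)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement 3 implies statement 1. Assume statement 1. If a free $G$-code of index $n$ has distance at least $\delta n|G|$, then $\Phi_G(Cn)\ge\delta|G|/C$ by Theorem~\ref{th:upper}. Lemma~\ref{l:complete} then gives statement 2.

Assume statement 2. For some fixed $\varepsilon>0$, each of the lists $S$ has $\Fol(S,\varepsilon)>|G|/2$. If $k$ is its length, then $\Phi_G(Lk)\ge|G|/(2L)$ by (\ref{eq:eps}). Apply Theorem~\ref{th:lower} with the least multiple $n$ of $r$ such that $n\ge n_0$ and $cn\ge Lk$. Then $n=O(k)$, the rate is at least $1-\ell/r$, and the relative distance is at least $c/(2L)$.
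\end{proof}

\begin{remark}
Statement 2 does not involve the field, so the truth of statement 1 does not depend on it.
\end{remark}

We apply these results to some classes of groups. Let $\exp^{(t)}$ and $\log^{(t)}$ denote $t$-fold iterates.

\begin{corollary}\label{c:solv}
Let $G$ be solvable of derived length at most $t$, where $t\ge1$. Every $G$-code of index $n$, row weight $w$ and rate at least $R$ has distance at most $\exp^{(t)}(Cn)$, where $C=C(q,w,R,t)$. For fixed $t$ and $w$, a good sequence of such codes therefore has $n=\Omega(\log^{(t)}N)$.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:upper} it suffices to show that $\Phi_G(k)\le\exp^{(t)}(O_t(k))$. We use the usual construction of almost invariant measures. Put $M=2t$, $K_0=1$ and $K_j=K_{j-1}M^{kK_{j-1}}$. We claim that for any $g_1,\dots,g_k$ in a group $G$ of derived length at most $j$, some random element $X$ with at most $K_j$ values is within total variation distance $j/M$ of every $Xg_i$.

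This is trivial for $j=0$. For the inductive step, let $A$ be an abelian normal subgroup such that $G/A$ has derived length at most $j-1$. Let $\bar X$ be the random element for $G/A$, and let $\iota:G/A\to G$ be a section. For each value $\bar x$ of $\bar X$ write $\iota(\bar x)g_i=a_{\bar x,i}\,\iota(\bar x\bar g_i)$ with $a_{\bar x,i}\in A$. Let $a$ be the product of all the $a_{\bar x,i}$, raised to independent uniform powers in $\{0,\dots,M-1\}$, and put $X=a\,\iota(\bar X)$. Then $Xg_i$ is within $1/M$ of $a\,\iota(\bar X\bar g_i)$, which is within $(j-1)/M$ of $X$. This proves the claim.

Lemma~\ref{l:cheeger}, applied to the law of $X$ for $j=t$, gives $\Phi_G(k)\le K_t\le\exp^{(t)}(O_t(k))$.
\end{proof}

\begin{remark}
Every finite group has an expander Cayley graph of degree $O(\log|G|)$ \textup{\cite{AR}}. So index $O(\log|G|)$ always suffices for linear distance, and by Corollary~\ref{c:solv} no abelian group allows a smaller order. At the other extreme, the nonabelian finite simple groups form a family of expanders of bounded degree \textup{\cite{KLN,BGT}}. Hence for all $4\le\ell<r$ one fixed $(\ell,r)$-regular weight matrix has lifts of linear distance over all these groups.
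\end{remark}

\subsection{Quasi-cyclic codes with growing row weight}
The constant in Theorem~\ref{th:upper} grows very fast with $w$. For QC codes we obtain a much better dependence by extending the determinant method to redundant matrices.

Let $\K$ be the algebraic closure of $\F_q$. Extending the field changes neither the rate nor the distance. Write the circulant size as $s=\sigma P$, where $P$ is a power of $p$ and $p\nmid\sigma$. The substitution $x\mapsto yz$ is a weight-preserving isomorphism from $\K[x]/(x^s-1)$ onto
\[
\Rg_\sigma=\K[y,z]/(y^\sigma-1,\ z^P-1).
\]
So a QC code of index $n$ and row weight $w$ becomes the kernel of a matrix $\mathbf H$ over $\Rg_\sigma$ with $n$ columns and at most $w$ monomials in each row. For any matrix $\mathbf A$ over $\Rg_\sigma$ with $n$ columns, let $\kappa(\mathbf A)$ and $D(\mathbf A)$ be the rate and the distance of its kernel. Let $\Theta_\sigma$ be the group of $\sigma$-th roots of unity in $\K$.

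The first lemma is the construction of \cite{MD,SV}, applied to a largest nonzero minor as in \cite{FR}.

\begin{lemma}\label{l:det}
Let a matrix over the group algebra of a finite abelian group have $n$ columns, rows of weight at most $w$, and no nonzero minor of order $n$. Then its kernel contains a nonzero word of weight at most $nw^{n-1}$.
\end{lemma}
\begin{proof}
Take a nonzero minor of the largest order $j<n$, where the minor of order $0$ is $1$. Add one more column. Place the signed minors of order $j$ of this $j\times(j+1)$ submatrix in the corresponding positions, and zeros elsewhere. Each of them has weight at most $w^j$. The product of this word with any row is a determinant of order $j+1$, which vanishes.
\end{proof}

The second lemma shortens exponents. This substitution was used to count the roots of one sparse polynomial in \cite{Can,Ke}.

\begin{lemma}\label{l:split}
Let $E\subseteq\Z_\sigma$ and let $Q$ be a positive integer. There are a factorization $\sigma=d\sigma'$ with $d\le Q^{|E|}$ and homomorphisms $\pi_1,\dots,\pi_d:\Rg_\sigma\to\Rg_{\sigma'}$ of the form $y\mapsto\beta_iy^e$, $z\mapsto z$, with the following properties.
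\begin{enumerate}
\item For $a\in E$, the residue $ea\bmod\sigma'$ has a representative in $[-\sigma'/Q,\sigma'/Q]$.
\item The points $\beta_i\alpha^e$, for $i\in[d]$ and $\alpha\in\Theta_{\sigma'}$, run over $\Theta_\sigma$ exactly once.
\item Every $\mathbf A$ satisfies $\kappa(\mathbf A)=\frac1d\sum_i\kappa(\pi_i\mathbf A)$ and $D(\mathbf A)\le d\cdot D(\pi_i\mathbf A)$ for each $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Dirichlet's approximation theorem there is an integer $1\le e_0\le Q^{|E|}$ such that each $e_0a/\sigma$, $a\in E$, is within $1/Q$ of an integer. Put $d=\gcd(e_0,\sigma)$ and $e=e_0/d$, so that $\gcd(e,\sigma')=1$. Let the $\beta_i$ represent the cosets of $\Theta_{\sigma'}$ in $\Theta_\sigma$. Properties 1 and 2 follow. By property 2 and the Chinese remainder theorem, $(\pi_1,\dots,\pi_d)$ is an isomorphism onto $\Rg_{\sigma'}^d$. This gives the identity for rates.

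The map $\pi_i$ is reduction modulo $y^{\sigma'}-\beta_i^{\sigma'}$, followed by a weight-preserving isomorphism. Take a nonzero word of $y$-degree less than $\sigma'$ that $\mathbf A$ annihilates modulo this binomial. Multiply it by $(y^\sigma-1)/(y^{\sigma'}-\beta_i^{\sigma'})$, which is a polynomial in $y^{\sigma'}$ with $d$ terms. The result lies in the kernel of $\mathbf A$ and has exactly $d$ times the weight.
\end{proof}

\begin{theorem}\label{th:qc}
Let $\C$ be a QC code over $\F_q$ of index $n$, row weight $w\ge2$ and rate at least $R>0$, with any circulant size. Then
\[
D(\C)\le\frac{4p}R\,nw^{n-1}\left\lceil\frac{8w}R\right\rceil^{2nw\lceil w\ln(4/R)\rceil}.
\]
\end{theorem}
\begin{proof}
Put $\varepsilon=R/4$, $Q=\lceil2w/\varepsilon\rceil$ and $T=\lceil w\ln(1/\varepsilon)\rceil$. Let $P'$ be the largest power of $p$ not exceeding $\max(1,\varepsilon P)$. Then $P'-1\le\varepsilon P$ and $P/P'\le p/\varepsilon$.

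Call a matrix \emph{terminal} if all its minors of order $n$ vanish modulo $z^{P'}-1=(z-1)^{P'}$. If $\mathbf H$ is terminal, apply Lemma~\ref{l:det} modulo $z^{P'}-1$ and multiply the resulting word by $(z^P-1)/(z^{P'}-1)$. This gives
\begin{equation}\label{eq:term}
D(\mathbf H)\le(p/\varepsilon)\,nw^{n-1}.
\end{equation}
The maps of Lemma~\ref{l:split} do not increase row weights. So it suffices to reach a terminal matrix by at most $T$ applications of that lemma, each with $|E|\le2nw$. Suppose that this is impossible.

\emph{A degree bound.} Given a matrix $\mathbf A$ over $\Rg_\sigma$, choose integer representatives for its exponents of $y$, and replace $z$ by the cyclic shift matrix of size $P$. We get a matrix $\hat{\mathbf A}(y)$ of Laurent polynomials with $nP$ columns. Let $\nu(\hat{\mathbf A})$ be its nullity over $\K(y)$ divided by $nP$. Specialization cannot lower the nullity, so
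\begin{equation}\label{eq:spec}
\kappa(\mathbf A)=\frac1{nP\sigma}\sum_{\alpha\in\Theta_\sigma}\dim\ker\hat{\mathbf A}(\alpha)\ge\nu(\hat{\mathbf A}).
\end{equation}

Call $\hat{\mathbf A}$ \emph{short} if its exponents lie in $[-\sigma/Q,\sigma/Q]$. Let $\hat{\mathbf A}$ be short, and let each row of a second matrix $\hat{\mathbf B}$ have its exponents in some interval of length $(1-1/w)\sigma$. Write $\cup$ for the union of the rows, and put $\nu=\nu(\hat{\mathbf A})$ and $\nu'=\nu(\hat{\mathbf A}\cup\hat{\mathbf B})$. We claim that
\begin{equation}\label{eq:degree}
\kappa(\mathbf A\cup\mathbf B)\le\frac2Q+\Bigl(1-\frac1w\Bigr)(\nu-\nu')+\nu'=\frac2Q+\Bigl(1-\frac1w\Bigr)\nu+\frac{\nu'}w .
\end{equation}
To see this, form a nonsingular square matrix $\mathbf M(y)$ from $nP(1-\nu)$ rows of $\hat{\mathbf A}$, $nP(\nu-\nu')$ rows of $\hat{\mathbf B}$ and $nP\nu'$ rows of $(y^\sigma-1)\mathbf I$. At $\alpha\in\Theta_\sigma$ the kernel of $\hat{\mathbf A}\cup\hat{\mathbf B}$ lies in the kernel of $\mathbf M(\alpha)$, whose dimension is at most the multiplicity of $\alpha$ as a root of $\det\mathbf M$. The number of nonzero roots of $\det\mathbf M$, with multiplicity, is at most the sum over the rows of the lengths of their exponent intervals. This proves (\ref{eq:degree}).

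\emph{One step.} We maintain a current matrix $\mathbf H$ over a current ring $\Rg_\sigma$, and a set $\mathbf A$ of at most $n$ of its rows with a short $\hat{\mathbf A}$. At the start $\mathbf A$ is empty, so $\nu=1$.

Since $\mathbf H$ is not terminal, some $n$ of its rows form a matrix $\mathbf B$ with $\det\mathbf B\not\equiv0$ modulo $(z-1)^{P'}$. A row has at most $w$ exponents of $y$, and they leave a cyclic gap of length at least $\sigma/w$. So we can choose representatives as required for (\ref{eq:degree}). With these representatives, regard $\mathbf B$ as a matrix over the local ring $\Lambda=\K(y)[z]/(z-1)^P$. Its determinant is still not divisible by $(z-1)^{P'}$. The Smith normal form over $\Lambda$ then shows that $\hat{\mathbf B}$ has nullity at most $P'-1$. Hence $\nu'\le\varepsilon$, and
\[
\kappa(\mathbf A\cup\mathbf B)\le(1-1/w)\nu+2\varepsilon/w .
\]

Apply Lemma~\ref{l:split} to the at most $2nw$ exponents of $y$ in $\mathbf A\cup\mathbf B$. Each $\pi_i(\mathbf A\cup\mathbf B)$ then has short representatives, and with them its rows generate a submodule of $\Lambda^n$. Such a submodule needs at most $n$ generators. By Nakayama's lemma it is generated by a set $\mathbf A_i$ of at most $n$ of these rows. Discarding the other rows does not change the nullity over $\K(y)$. So (\ref{eq:spec}) gives
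\begin{equation}\label{eq:step}
\frac1d\sum_{i=1}^d\nu(\hat{\mathbf A}_i)\le\frac1d\sum_{i=1}^d\kappa\bigl(\pi_i(\mathbf A\cup\mathbf B)\bigr)=\kappa(\mathbf A\cup\mathbf B)\le\Bigl(1-\frac1w\Bigr)\nu+\frac{2\varepsilon}w .
\end{equation}
Choose $i\in[d]$ uniformly at random and continue with the pair $(\pi_i\mathbf H,\mathbf A_i)$.

\emph{The contradiction.} After $T$ steps, (\ref{eq:step}) gives $\E\nu\le2\varepsilon+(1-1/w)^T(1-2\varepsilon)<3\varepsilon$. By (\ref{eq:degree}) with empty $\mathbf B$, we always have $\kappa(\mathbf H)\le\kappa(\mathbf A)\le\nu+\varepsilon$. So the final matrix has $\E\kappa(\mathbf H)<4\varepsilon=R$. But by Lemma~\ref{l:split} no step changes the expected rate, which is at least $R$.
\end{proof}

For cyclic codes one factor $w$ in the exponent can be replaced by $\log w$. The reason is that a check which removes little rate has few independent exponents.

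\begin{theorem}\label{th:cyc}
A cyclic code over $\F_q$ of row weight $w\ge2$ and rate at least $R>0$ has distance at most $\exp(Cw\log^2w)$, where $C=C(q,R)$.
\end{theorem}
\begin{proof}
Keep $\varepsilon$, $Q$ and $P'$ from the previous proof, with $n=1$. Expand each row of $\mathbf H$ as $\sum_{j<P}f_j(y)(z-1)^j$, and let $\mathcal P$ be the set of all the coefficients $f_j$ with $j<P'$. Each has at most $w$ terms. Let $\zeta$ be the fraction of points of $\Theta_\sigma$ at which all of $\mathcal P$ vanishes. At the other points the nullity is at most $P'-1$, so $\zeta\ge R-\varepsilon\ge R/2$. If $\zeta=1$, then $\mathbf H$ is terminal.

Otherwise take a nonzero $f\in\mathcal P$ with exponent set $E\subseteq\Z_\sigma$. Let $\gamma\in(0,1)$ be the fraction of points of $\Theta_\sigma$ at which $f\ne0$. Choose $|E|$ points $\alpha_j\in\Theta_\sigma$ such that the matrix $(\alpha_j^a)_{j,\,a\in E}$ is invertible. For $\beta\in\Theta_\sigma$, the vector $v(\beta)=(f(\beta\alpha_j))_j$ is the image of $(\beta^a)_{a\in E}$ under a fixed invertible linear map. It is never zero, and its mean weight is at most $\gamma w$. In particular $\gamma\ge1/w$.

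For at least half of the $\beta$, the weight of $v(\beta)$ is at most $k=\lfloor2\gamma w\rfloor$. So $v(\beta)$ has one and the same support of size at most $k$ on a set $Y\subseteq\Theta_\sigma$ with $|Y|\ge\sigma/(2w^k)$. On $Y$ the functions $\beta\mapsto\beta^a$, $a\in E$, span a space of dimension at most $k$.

Let $E_0\subseteq E$ be a maximal subset whose subset sums are distinct modulo $\sigma$, and consider the $2^{|E_0|}$ monomials that have these sums as exponents. On $Y$ they are polynomials of degree at most $w$ in $k$ functions, so their rank on $Y$ is at most $(w+1)^k$. On $\Theta_\sigma$ they are linearly independent. Hence their evaluation matrix is invertible on some set $I$ of $2^{|E_0|}$ points, and then on every translate $\beta I$. Some translate has at least $2^{|E_0|}|Y|/\sigma$ points in $Y$. Therefore
\[
2^{|E_0|}\le2w^k(w+1)^k,\qquad\text{and so}\qquad|E_0|=O(\gamma w\log w).
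\]

Apply Lemma~\ref{l:split} to $E_0$, with $Qw$ in place of $Q$. Then $\log d=O_R(\gamma w\log^2w)$. By maximality, every element of $E$ is a combination of elements of $E_0$ with coefficients $0,\pm1$. So the exponents of each $\pi_if$ have representatives in $[-\sigma'/Q,\sigma'/Q]$.

Let $\zeta_i$ be the value of $\zeta$ for $\pi_i\mathbf H$. The mean of the $\zeta_i$ is $\zeta$. If $\pi_if\ne0$, then counting its roots gives $\zeta_i\le2/Q\le\gamma\zeta/2$. The fraction of $i$ with $\pi_if=0$ is at most $1-\gamma$. Hence some $i$ has
\[
\zeta_i\ge\frac{1-\gamma/2}{1-\gamma}\,\zeta\ge(1+\gamma/2)\,\zeta .
\]
Replace $\mathbf H$ by this $\pi_i\mathbf H$ and repeat. Since $\gamma\ge1/w$ and $R/2\le\zeta\le1$ throughout, we reach a terminal matrix, and the values of $\gamma$ along the way sum to $O_R(1)$. The product of the factors $d$ is therefore $\exp(O_R(w\log^2w))$. Together with (\ref{eq:term}) this proves the theorem.
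\end{proof}

Theorems~\ref{th:qc} and~\ref{th:cyc} and Example~\ref{ex:prod} give the following statement, which strengthens the result of \cite{BSS} on cyclic LDPC codes.

\begin{corollary}
Fix $q$. For fixed $R\in(0,1)$ and $w\to\infty$, the largest minimum distance of a cyclic code of rate at least $R$ and row weight $w$ is $\exp(w^{1+o(1)})$. A good sequence of QC codes of growing length must have $nw^2\log w=\Omega(\log N)$. A good sequence of cyclic codes of growing length, if one exists, must have $w=\Omega(\log N/(\log\log N)^2)$.
\end{corollary}

\section{Conclusion}
For bounded check weight and constant rate, the best minimum distance compatible with a finite symmetry group is governed by the function $\Phi_G$. For free actions, and up to a constant factor in the index, linear distance is possible exactly when the group has an expander Cayley graph of the corresponding degree. We have not proved Theorem~\ref{th:lower} for column weight three, and we do not know whether the factor $w^2$ in the exponent of Theorem~\ref{th:qc} can be lowered to $w^{1+o(1)}$ for every index.

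\end{document}
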